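\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\bbZ}{\mathbb{Z}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\ind}{\mathbf{1}}
\newtheorem{thm}{Theorem}[section]
\newtheorem{dft}[thm]{Definition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{remark}{Remark}

\begin{document}
\title{Exact Solutions for M/M/c/Setup Queues with General Setup Times and Last-In-First-Out Cancellation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the M/M/$c$/Setup queue, idle servers are switched off and several servers may be in setup at once. The exact solutions of Gandhi et al.\ and of Phung-Duc require exponential setup times. We remove this requirement for every $c$ and every load below one, assuming that the most recently started setup is the first to be cancelled. For any setup distribution with finite mean, we obtain the joint stationary distribution of the numbers of busy servers and jobs from a recursion with at most $c$ nested Laplace inversions. If the setup time has a rational transform of fixed degree $m$, as phase-type distributions of order $m$ generically do, the inversions disappear. Given the partial fractions of the transform, the solution then takes $O(c^m)$ square roots and $O(c^{3m+5})$ arithmetic operations, although the usual phase-type Markov chain has at least $m^c$ phases per repeating level. For deterministic setup times we give a formula in terms of integrals of Bessel kernels of dimension at most $c$. The recursion extends to Markovian arrivals and phase-type services, with matrix quadratic equations in place of the square roots.
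\end{abstract}

\section{Introduction}
A data center can save energy by switching idle servers off. The price is a setup time, which a server must go through before it can work again. With many servers, the resulting delay depends strongly on the shape of the setup time distribution. Real setup times are close to constant, and an exponential model with the same mean can underestimate the delay by orders of magnitude~\cite{Williams25}. Exact results for other distributions are therefore of interest.

For one server, general setup times were treated by Welch~\cite{Welch64}. Artalejo et al.~\cite{Artalejo05} solve a multiserver model with exponential setups that take place one at a time. Under the ON-OFF policy of Gandhi et al.~\cite{Gandhi10}, setups run in parallel. That model is solved by Gandhi et al.~\cite{Gandhi14} with a renewal reward recursion. Phung-Duc~\cite{PhungDuc17} obtains its joint stationary distribution explicitly in $O(c^2)$ operations, and shows that the tail is a combination of geometric terms. These multiserver solutions all assume exponential setup times. In Section~2.1 of~\cite{PhungDuc17}, the model with Markovian arrivals and phase-type service and setup times is set aside as having too many states for an analytical solution.

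For non-exponential setups, the available results are bounds and simulations. Williams et al.~\cite{Williams22,Williams25} study deterministic setup times. They determine the mean waiting time up to a constant factor when the offered load and the ratio of setup time to mean service time are both at least 100. Hong and Scully~\cite{Hong23} bound the suboptimality of the Gittins policy under general setup times that are never cancelled. Le-Anh and Phung-Duc~\cite{LeAnh26} review the subject as of 2026 and use simulation for deterministic, Erlang and hyperexponential setups. We know of no earlier exact solution of the ON-OFF model with $c\ge2$ for any of these three distributions.

In this paper we extend the exact solution of~\cite{PhungDuc17} to every setup distribution with finite mean (Theorem~\ref{main:thm}). Without the memoryless property, one has to specify which setup is stopped when fewer servers are needed. We stop the most recent one. This rule gives the model of~\cite{PhungDuc17} for exponential setups and the model of~\cite{Williams22,Williams25} for deterministic ones. The general solution contains nested Laplace inversions. For a rational transform it is explicit in the sense of~\cite{PhungDuc17}, that is, a finite procedure without limits, and for a fixed degree its cost is polynomial in $c$ (Theorem~\ref{rational:thm}). For deterministic setups we also give a formula free of transforms (Theorem~\ref{det:thm}).

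Several of our tools are borrowed. The treatment of the levels above $c$ follows the triangular first passage calculations of~\cite{VanHoudt11,PhungDuc17}. Decomposing the path of a stack into nested excursions is standard for tree-structured Markov chains~\cite{Yeung99}. Those chains change only at the top of the stack, whereas a setup may finish at any depth and thereby change the service rate. We handle this by giving each older setup an exponential clock with its own free rate, and inverting the transforms one at a time. Replacing a fixed horizon by an exponential one is a classical device; see, e.g.,~\cite{Carr98}. Our treatment of repeated poles adapts Bini's passage from approximate to exact algorithms~\cite{Bini80}.

Section~\ref{model:sec} describes the model, and Section~\ref{transform:sec} derives the general solution. Sections~\ref{rational:sec} and~\ref{det:sec} treat rational transforms and deterministic setups. Section~\ref{comparison:sec} compares the results with existing methods. Section~\ref{variant:sec} covers Markovian arrivals and phase-type services. Section~\ref{example:sec} gives examples, and Section~\ref{conclusion:sec} concludes.

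\section{Model and Markov Process}\label{model:sec}
\subsection{Model}
There are $c$ servers and an unlimited buffer. Arrivals are Poisson with rate $\lambda$, service times are exponential with rate $\mu$, and $\lambda<c\mu$. Setup times have a distribution $H$ on $(0,\infty)$ with mean $\beta<\infty$. All these variables are independent. Each server is busy, in setup or off, and the rules are as follows.
\begin{itemize}
\item An arriving job joins the buffer. If some server is off, one such server starts a new setup.
\item A server that finishes its setup takes a waiting job.
\item A server that finishes a service takes a waiting job if there is one, and is switched off otherwise. If the setups in progress then outnumber the waiting jobs, the \emph{most recently started} of them is cancelled and its server is switched off.
\end{itemize}
With $i$ busy servers and $j$ jobs, there are $\min(j,c)-i$ setups in progress. A departure cancels a setup exactly when $i<j\le c$. These assumptions hold throughout, except that Section~\ref{variant:sec} allows more general arrivals and services.

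\subsection{Markov process and notations}
Let $C(t)$ be the number of busy servers and $N(t)$ the number of jobs. Together with the remaining setup times, listed in order of starting, they form a Markov process. We first bound the time needed to empty the buffer.

\begin{lem}\label{bound:lem}
Suppose that $N(0)\le c+1$ and that all remaining setup times at time $0$ are at most $b$. Then $\tau=\inf\{t\ge0:N(t)=C(t)\}$ is stochastically dominated by a variable $\tau_b$ whose law depends on the initial state only through $b$. Moreover, $\bbE[\tau_b]\le K(1+b)$, where $K$ depends only on $\lambda,\mu,c,\beta$.
\end{lem}
\begin{proof}
Give each arrival an independent mark with law $H$, to be used as the setup time if the arrival starts a setup. Put $t_0=b$, and let $t_{n+1}$ be $t_n$ plus the sum of the marks of the arrivals in $(0,t_n]$. These are stopping times, and Wald's identity gives $\bbE[t_n]=b(1+\lambda\beta)^n$. Every setup in progress at $t_n$ is due to finish by $t_{n+1}$.

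Before $\tau$, no busy server is switched off, and a setup is in progress whenever $C<c$. The oldest setup in progress can be cancelled only when it is the only one, and this empties the buffer. Hence, if $\tau>t_{c-1}$, each of the $c$ intervals $[0,t_0],(t_0,t_1],\dots,(t_{c-2},t_{c-1}]$ either starts with $C=c$ or contains a setup completion. Thus $C(t_{c-1})=c$.

In that case $\tau-t_{c-1}$ is a sum of $N(t_{c-1})-c$ independent busy periods of an M/M/1 queue with rates $\lambda$ and $c\mu$. Their number is at most $1+M$, where $M$ counts the arrivals in $(0,t_{c-1}]$. Let $\tau_b$ be $t_{c-1}$ plus $1+M$ such busy periods. Since $\bbE[M]=\lambda\bbE[t_{c-1}]$, the bound follows.
\end{proof}

No setup is in progress in the states $(C,N)=(i,i)$. The visits to these $c+1$ states therefore form a Markov renewal process. Its mean transition times are finite by Lemma~\ref{bound:lem}, and $(0,0)$ is accessible from each state. So the system regenerates at $(0,0)$, with a cycle length that has a finite mean and a density. We may thus define
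\[
\pi_{i,j}=\lim_{t\to\infty}\bbP(C(t)=i,\ N(t)=j),\qquad \Pi_i(z)=\sum_{j\ge i}\pi_{i,j}z^{j-i},
\]
with $\pi_{i,j}=0$ for $j<i$. Equating the rates of up- and downcrossings of $N$ gives
\begin{equation}\label{cross:eq}
\lambda\sum_{h=0}^c\pi_{h,j-1}=\mu\sum_{h=0}^c h\pi_{h,j},\qquad j\ge1.
\end{equation}
Summing over $j$ shows that the mean number of busy servers is $\lambda/\mu$, that is,
\begin{equation}\label{norm:eq}
\sum_{h=0}^{c-1}(c-h)\Pi_h(1)=c-\frac{\lambda}{\mu}.
\end{equation}

The distribution $H$ enters our solution through a single linear operator.

\begin{dft}\label{A:def}
Let $F$ be continuous on $(0,\infty)$ with $F(r)/(1+r)$ bounded, and let $\phi(\theta)=\int_0^\infty\theta e^{-\theta r}F(r)\,dr$. We define $\cA\phi=\int F(r)\,H(dr)$. When $\phi$ depends on several variables, $\cA_y$ denotes $\cA$ acting on the variable $\theta_y$.
\end{dft}

The function $\phi(\theta)/\theta^2$ is the Laplace transform of $\int_0^rF$. It is integrable on the line $\operatorname{Re}\theta=1$, by Plancherel's theorem and the Cauchy--Schwarz inequality. Hence $\cA$ is well defined, and
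\begin{equation}\label{A:eq}
\cA\phi=\int H(dr)\,\frac{d}{dr}\left[\frac{1}{2\pi\mathrm{i}}\int_{1-\mathrm{i}\infty}^{1+\mathrm{i}\infty}e^{\theta r}\frac{\phi(\theta)}{\theta^2}\,d\theta\right].
\end{equation}
If $H$ is exponential with rate $\alpha$, then simply $\cA\phi=\phi(\alpha)$.

\section{Transform Approach}\label{transform:sec}
\subsection{Excursions}
Let $S$ be a finite set of labels, each $x\in S$ having a rate $\theta_x>0$. We write $\theta(S)=\sum_{x\in S}\theta_x$, $S+y=S\cup\{y\}$ and $S-x=S\setminus\{x\}$.

For $i+|S|\le c$, the \emph{configuration} $(i,S)$ is the initial condition with $i$ busy servers, $i+|S|$ jobs, and one setup in progress for each $x\in S$. These \emph{old} setups have independent exponential remaining times with rates $\theta_x$. Setups started later are called \emph{new} and have the true distribution $H$. We call $i+|S|$ the \emph{level} of the configuration.

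Let $S(t)$ be the set of old setups still in progress. We always have $N(t)-C(t)\ge|S(t)|$, with equality exactly when $N(t)\le c$ and no new setup is in progress. The \emph{excursion from $(i,S)$} begins with an arrival to this configuration at time $0$ and ends at
\[
\sigma=\inf\{t>0:N(t)-C(t)=|S(t)|\}.
\]
Since $\sigma\le\tau$, Lemma~\ref{bound:lem} gives $\bbE[\sigma]<\infty$. Fix a bounded function $f$ of $(C,N)$ and put
\[
B(i,S;h,T)=\bbP(C(\sigma)=h,\ S(\sigma)=T),\qquad u(i,S)=\bbE\int_0^\sigma f(C(t),N(t))\,dt.
\]

During an excursion no busy server is switched off and, by the cancellation rule, no old setup is cancelled. So the starting order of the old setups does not affect $B$ or $u$. Also,
\begin{equation}\label{support:eq}
B(i,S;h,T)=0\quad\text{unless}\quad T\subset S\ \text{ and }\ i+|S|\le h+|T|\le c.
\end{equation}
In particular, an excursion ends either with $(h,T)=(i,S)$ or with $h>i$. By the memoryless property, the system is then in the configuration $(h,T)$, independently of the past. We define
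\begin{align}
d(i,S)&=\lambda+i\mu+\theta(S)-\lambda B(i,S;i,S),\label{d:eq}\\
w(i,S;h,T)&=\lambda B(i,S;h,T)+\sum_{x\in S}\theta_x\ind\{(h,T)=(i+1,S-x)\},\quad h>i,\label{w:eq}
\end{align}
and $w(i,S;h,T)=0$ for $h\le i$.

\subsection{Homogeneous part}
We begin at level $c$. Let $\mu_S=(c-|S|)\mu$ and $q_S=\lambda+\mu_S+\theta(S)$. The roots of $\lambda z^2-q_Sz+\mu_S$ are
\[
z_S=\frac{q_S-\sqrt{q_S^2-4\lambda\mu_S}}{2\lambda},\qquad \hat z_S=\frac{q_S+\sqrt{q_S^2-4\lambda\mu_S}}{2\lambda}.
\]
They satisfy $0\le z_S\le1<\hat z_S$, with $z_\emptyset=1$ and $\hat z_\emptyset=c\mu/\lambda$. By (\ref{support:eq}), an excursion from level $c$ ends at level $c$, so we abbreviate $g(S,T)=B(c-|S|,S;c-|T|,T)$.

\begin{lem}\label{top:lem}
We have $g(S,S)=z_S$ and, for $T\subsetneq S$,
\begin{equation}\label{g:eq}
g(S,T)=\frac{\sum_{x\in S\setminus T}\theta_x\,g(S-x,T)+\lambda\sum_{T\subsetneq U\subsetneq S}g(S,U)g(U,T)}{\lambda(\hat z_S-z_T)}.
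\end{equation}
Let $R$ be the triangular matrix with $R(S,S)=1/\hat z_S$, with $R(S,T)=\lambda g(S,T)/\mu_T$ for $T\subsetneq S$, and with all other entries zero. Then
\begin{equation}\label{utop:eq}
\lambda u(c-|S|,S)=\sum_{n\ge1}\sum_{T\subset S}R^n(S,T)\,f(c-|T|,c+n).
\end{equation}
\end{lem}
\begin{proof}
The excursion is a first passage of $N$ from $c+1$ to $c$. No new setup starts during it, so $(N(t),S(t))$ is a Markov chain whose rates do not depend on $N(t)$. Conditioning on its first jump gives
\begin{equation}\label{first:eq}
q_Sg(S,T)=\mu_S\ind\{T=S\}+\sum_{x\in S\setminus T}\theta_xg(S-x,T)+\lambda\sum_{T\subset U\subset S}g(S,U)g(U,T).
\end{equation}
For $T=S$ this is the quadratic equation above, and $g(S,S)\le1$ selects $z_S$. For $T\subsetneq S$, move the terms $U=S$ and $U=T$ to the left and use $q_S=\lambda(z_S+\hat z_S)$. This gives (\ref{g:eq}).

Let $Y_n(S,T)$ be the mean time that the excursion spends in $(c+n,T)$. Conditioning on the first jump gives $(q_S-\lambda z_S)Y_1(S,S)=1$. The excursion ends by a departure from $N=c+1$, so $g(S,T)=Y_1(S,T)\mu_T$. Hence $R=\lambda Y_1$. Each arrival that finds $N=c+1$ starts a copy of the excursion shifted up by one. Therefore $Y_{n+1}=\lambda Y_1Y_n$ and $\lambda Y_n=R^n$, which proves (\ref{utop:eq}).
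\end{proof}

If $f$ is the indicator of a state, at most one value of $n$ contributes to (\ref{utop:eq}). If $f(i,j)=\ind\{i=h\}z^{j-h}$ with $|z|\le1$, the right hand side is the finite expression
\[
z^{c-h}\sum_{T\subset S,\ |T|=c-h}\bigl[zR(I-zR)^{-1}\bigr](S,T).
\]

\subsection{Non-homogeneous part}
Now let $i+|S|<c$. The arrival at time $0$ starts a setup, to which we give a label $y\notin S$. Let $B^y(i,S;h,T)$ and $u^y(i,S)$ be defined like $B$ and $u$, except that this one setup is exponential with rate $\theta_y$. All later setups keep the law $H$.

\begin{lem}\label{rec:lem}
For $i+|S|<c$ and $T\subset S$,
\begin{align}
d(i,S+y)\,B^y(i,S;h,T)={}&i\mu\,\ind\{(h,T)=(i,S)\}+w(i,S+y;h,T)\nonumber\\
&+\sum_{k,U}w(i,S+y;k,U+y)\,B^y(k,U;h,T),\label{By:eq}\\
d(i,S+y)\,u^y(i,S)={}&f(i,i+|S|+1)+\lambda u(i,S+y)\nonumber\\
&+\sum_{k,U}w(i,S+y;k,U+y)\,u^y(k,U),\label{uy:eq}
\end{align}
where the sums run over $k>i$ and $U\subset S$ with $i+|S|\le k+|U|<c$. Furthermore,
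\begin{equation}\label{avg:eq}
B(i,S;h,T)=\cA_yB^y(i,S;h,T),\qquad u(i,S)=\cA_yu^y(i,S).
\end{equation}
\end{lem}
\begin{proof}
When $y$ is exponential, the system just after time $0$ is in the configuration $(i,S+y)$, and $y$ is the most recent setup. It stays there for an exponential time with rate $\lambda+i\mu+\theta(S+y)$. One of four events then occurs.
\begin{enumerate}
\item A departure, at rate $i\mu$. It cancels $y$, and the excursion ends in $(i,S)$.
\item The completion of $y$, at rate $\theta_y$. The excursion ends in $(i+1,S)$.
\item The completion of some $x\in S$, at rate $\theta_x$. The system moves to $(i+1,S-x+y)$.
\item An arrival, at rate $\lambda$. It starts an excursion from $(i,S+y)$, which we call the inner excursion.
\end{enumerate}
The outer excursion cannot end before the inner one, because throughout the inner one either $N>c$ or a setup more recent than $y$ is in progress. If the inner excursion ends in $(h,T)$ with $y\notin T$, the outer one ends at the same time. Otherwise the system is in some configuration $(k,U+y)$ with $y$ the most recent setup. From there, as in case 3, the rest of the outer excursion is described by $B^y(k,U;\cdot)$ and $u^y(k,U)$. Conditioning on the first event, and moving the term $(k,U)=(i,S)$ to the left, gives (\ref{By:eq}) and (\ref{uy:eq}).

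To prove (\ref{avg:eq}), let $F(r)$ be the value of $B(i,S;h,T)$, or of $u(i,S)$, when the setup $y$ has length exactly $r$. This length is independent of all other input variables. So integrating $F$ against $\theta_ye^{-\theta_yr}dr$ gives $B^y$ or $u^y$, and integrating it against $H$ gives $B$ or $u$. It remains to check the conditions of Definition~\ref{A:def}. Linear growth follows from Lemma~\ref{bound:lem}, with $b$ equal to $r$ plus the sum of the old remaining times.

For continuity, construct the systems for all $r$ from the same marked arrivals, the same old remaining times, and $c$ Poisson processes of rate $\mu$. A point of the $l$-th process causes a departure if $C\ge l$. Consider the points of all these Poisson processes, the old remaining times, and the arrival times plus their marks. They form a locally finite set, which almost surely misses a given $r$. For $r'$ close enough to $r$, the two paths therefore agree outside the interval between $r$ and $r'$. The two excursions then end in the same configuration, at times that differ by at most $|r-r'|$. By Lemma~\ref{bound:lem}, the excursion lengths for $r'\le r+1$ are uniformly integrable. Hence $F(r')\to F(r)$ as $r'\to r$.
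\end{proof}

\subsection{Stationary distribution}
\begin{thm}\label{main:thm}
Let $\lambda<c\mu$, let $H$ have a finite mean, and let the most recent setup be cancelled first. For every bounded $f$, Lemmas~\ref{top:lem} and~\ref{rec:lem} determine all the functions $B$ and $u$ in finitely many steps, with $\cA$ nested at most $c$ times. Put $v_0=1$ and
\begin{equation}\label{v:eq}
v_{i+1}=\frac{\lambda}{(i+1)\mu}\sum_{k=0}^iv_k\sum_{h=i+1}^cB(k,\emptyset;h,\emptyset),\qquad i=0,1,\dots,c-1.
\end{equation}
Then
\begin{equation}\label{pi:eq}
\sum_{i,j}\pi_{i,j}f(i,j)=\pi_{0,0}\sum_{i=0}^cv_i\bigl(f(i,i)+\lambda u(i,\emptyset)\bigr).
\end{equation}
The choice $f=1$ gives $\pi_{0,0}$, the indicator of $(h,j)$ gives $\pi_{h,j}$, and $f(i,j)=\ind\{i=h\}z^{j-h}$ gives $\Pi_h(z)$ for $|z|\le1$.
\end{thm}
\begin{proof}
Lemma~\ref{top:lem} determines level $c$ by induction on $|S\setminus T|$. Treat the levels $c-1,\dots,0$ in turn, and within a level take $i$ in decreasing order. Equations (\ref{By:eq}) and (\ref{uy:eq}) use $d$, $w$ and $u$ one level higher. They also use $B^y(k,U;\cdot)$ and $u^y(k,U)$ with $k>i$, at the same or a higher level. All of these are already known, and $d(i,S+y)\ge\theta_y>0$. Each level adds one to the depth of nesting of $\cA$.

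An excursion from $(i,\emptyset)$ has no old setups. It is therefore an actual period during which the buffer of the original system is nonempty. Deleting these periods from the time axis leaves a Markov chain on $\{0,\dots,c\}$. It jumps from $i$ to $i-1$ at rate $i\mu$, and to $h>i$ at rate $\lambda B(i,\emptyset;h,\emptyset)$. Its stationary distribution is proportional to $(\pi_{i,i})$. Balancing the flows across the cut between $i$ and $i+1$ gives $\pi_{i,i}=\pi_{0,0}v_i$. Excursions from $(i,\emptyset)$ start at the long-run rate $\lambda\pi_{i,i}$, and each contributes $u(i,\emptyset)$ on average to the time integral of $f$. The renewal reward theorem now gives (\ref{pi:eq}).
\end{proof}

Complex rates are needed in (\ref{A:eq}) and in the next section.

\begin{lem}\label{hol:lem}
The functions $B,u,B^y,u^y,z_S,\hat z_S$ and $R$ extend holomorphically to the region where every rate has a positive real part. There $|z_S|\le1<|\hat z_S|$, and $d(i,S)\ne0$ for $S\neq\emptyset$. The formulas of Lemma~\ref{top:lem} and equations (\ref{By:eq}) and (\ref{uy:eq}) remain valid.
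\end{lem}
\begin{proof}
Condition on the lengths $r_x$ of the exponential setups. This writes each of $B,u,B^y,u^y$ as $\int F(r)\prod_x\theta_xe^{-\theta_xr_x}\,dr$, where $F$ grows at most linearly by Lemma~\ref{bound:lem}. Such an integral is holomorphic in the region.

For $S\ne\emptyset$ we have $|q_S|>\lambda+\mu_S$. By Rouch\'e's theorem, $\lambda z^2-q_Sz+\mu_S$ has one root inside the unit circle and one outside. These simple roots are the holomorphic extensions of $z_S$ and $\hat z_S$. So $R$ is holomorphic with spectral radius below one, and the series (\ref{utop:eq}) converges locally uniformly.

An excursion returns to $(i,S)$ only if no old setup finishes. Thus $B(i,S;i,S)$ is the Laplace transform, at $\theta(S)$, of a subprobability measure. Its modulus is at most one, so $\operatorname{Re}d(i,S)\ge\operatorname{Re}\theta(S)>0$. The formulas extend by the identity theorem.
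\end{proof}

\section{Setup Times with Rational Transform}\label{rational:sec}
Suppose that the Laplace--Stieltjes transform of $H$ is rational of degree $m$. Every phase-type distribution has this property, with $m$ at most its number of phases. List the poles with multiplicity as $-\alpha_1,\dots,-\alpha_m$; each $\alpha_a$ has a positive real part. By partial fractions, $H$ has a density $\sum_\alpha\sum_{k<m_\alpha}\kappa_{\alpha,k}r^ke^{-\alpha r}$, where $\alpha$ runs over the distinct values in the list and $m_\alpha$ is the multiplicity. We regard the $\alpha$ and $\kappa_{\alpha,k}$ as given. Definition~\ref{A:def} yields
\begin{equation}\label{Arat:eq}
\cA\phi=\sum_\alpha\sum_{k<m_\alpha}(-1)^k\kappa_{\alpha,k}\,\psi^{(k)}(\alpha),\qquad \psi(\theta)=\frac{\phi(\theta)}{\theta}.
\end{equation}
By Lemma~\ref{hol:lem} and the identity theorem, (\ref{avg:eq}) holds in this form for complex rates as well.

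For $s\in\bbZ_+^m$ with $|s|=s_1+\dots+s_m\le c$, let $\hat z_s$ be the root of larger modulus of
\[
\lambda z^2-\Bigl(\lambda+(c-|s|)\mu+\sum_{a=1}^ms_a\alpha_a\Bigr)z+(c-|s|)\mu.
\]

\begin{thm}\label{rational:thm}
Under the assumptions of Theorem~\ref{main:thm}, let $H$ have a rational transform of degree $m$. For $h=0,1,\dots,c$,
\begin{equation}\label{tail:eq}
\sum_{n\ge1}\pi_{h,c+n}z^n=\frac{p_h(z)}{\prod_{c-h\le|s|\le c}(1-z/\hat z_s)},
\end{equation}
where $p_h$ is a polynomial whose degree is at most that of the denominator. For fixed $m$, all $\pi_{h,j}$ with $j\le c$ and all the polynomials $p_h$ can be computed exactly from $\lambda$, $\mu$ and the partial fractions. The computation uses at most $\binom{c+m}{m}$ square roots and $O(c^{3m+5})$ arithmetic operations on complex numbers. If the poles are simple, $O(c^{3m+3})$ operations suffice.
\end{thm}
\begin{proof}
\emph{Simple poles.} Here $\cA\phi$ is a fixed linear combination of $\phi(\alpha_1),\dots,\phi(\alpha_m)$. So the recursion only needs rates in $\{\alpha_1,\dots,\alpha_m\}$. All its functions are invariant under renaming the labels. Hence $B(i,S;h,T)$ depends on $T\subset S$ only through the vectors $t\le s$ in $\bbZ_+^m$ that count the labels of each rate. The same holds for the other functions, with $m$ choices of $\theta_y$ for $B^y$ and $u^y$. A sum over $U$ with $T\subset U\subset S$ becomes a sum over count vectors $t\le e\le s$ with weights
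\[
\prod_{a=1}^m\binom{s_a-t_a}{e_a-t_a}.
\]

There are $L=\binom{c+m}{m}=O(c^m)$ count vectors. So Lemma~\ref{top:lem} gives $g$ and $R$ with $L$ square roots and $O(L^3)$ operations. The terms of all equations (\ref{By:eq}) are indexed by three integers $i,k,h$ and three count vectors. They cost $O(c^{3m+3})$ operations in total. For a given $f$, once the values (\ref{utop:eq}) are known, the terms of (\ref{uy:eq}) are indexed by two integers and two count vectors. They cost $O(c^{2m+2})$. The normalization and the $O(c^2)$ probabilities with $j\le c$ therefore cost $O(c^{3m+3})$, since $2m+4\le3m+3$.

For the tail, let $\bar R(s,t)$ be the sum of $R(S,T)$ over the subsets $T\subset S$ with count vector $t$. This $L\times L$ matrix represents $R$ on functions of the count vector. It vanishes unless $t\le s$, and $\bar R(s,s)=1/\hat z_s$. Let $\chi_h$ be the indicator vector of $\{s:|s|=c-h\}$, and let $f$ be the indicator of $(h,c+n)$ with $n\ge1$. The values (\ref{utop:eq}) then form the vector $\bar R^n\chi_h$, and the terms in (\ref{uy:eq}) and on the right of (\ref{pi:eq}) that contain $f$ directly are zero. Thus
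\[
\pi_{h,c+n}=\Lambda\bigl(\bar R^n\chi_h\bigr)
\]
for a linear functional $\Lambda$ that does not depend on $n$.

The vectors supported on $\{|s|\ge c-h\}$ form an invariant subspace of $\bar R$ that contains $\chi_h$. By the Cayley--Hamilton theorem, $(\pi_{h,c+n})_{n\ge1}$ satisfies the linear recurrence with characteristic polynomial $\prod_{c-h\le|s|\le c}(\xi-1/\hat z_s)$. This proves (\ref{tail:eq}). The polynomial $p_h$ is found in $O(L^2)$ operations from the first $L$ terms of the sequence. There are $(c+1)L$ such terms in all, and each costs $O(L^2+c^{2m+2})$. The total is again $O(c^{3m+3})$.

\emph{Repeated poles.} Define $\cA^\varepsilon$ by replacing $\psi^{(k)}(\alpha)$ in (\ref{Arat:eq}) with
\begin{equation}\label{diff:eq}
\varepsilon^{-k}\sum_{l=0}^k(-1)^{k-l}\binom kl\psi(\alpha+l\varepsilon)=\int_{[0,1]^k}\psi^{(k)}\bigl(\alpha+\varepsilon(\xi_1+\dots+\xi_k)\bigr)\,d\xi.
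\end{equation}
By the left hand side, $\cA^\varepsilon\phi$ is a linear combination of the values of $\phi$ at the $m$ nodes $\alpha+l\varepsilon$, $0\le l<m_\alpha$. The weights are rational in $\varepsilon$, with poles of order at most $m-1$ at $\varepsilon=0$.

Run the recursion with $\cA^\varepsilon$ in place of $\cA$. We claim that every resulting function is jointly holomorphic in the rates and $\varepsilon$, near each point where $\varepsilon=0$ and the rates have positive real parts, and that it equals the true function at $\varepsilon=0$. This follows by induction in the order used for Theorem~\ref{main:thm}. Divisions preserve the claim by Lemma~\ref{hol:lem}, and $\cA^\varepsilon$ preserves it by the right hand side of (\ref{diff:eq}).

The perturbed recursion is still invariant under renaming, so the reduction to count vectors applies to the $m$ nodes. In particular, the perturbed values of $u(i,\emptyset)$ for the indicators of $(h,c+n)$ satisfy the recurrence above with perturbed roots. Letting $\varepsilon\to0$ and using (\ref{pi:eq}) proves (\ref{tail:eq}).

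To compute without a limit, treat $\varepsilon$ as an indeterminate. By the claim, the values at the nodes are power series in $\varepsilon$, and the divisors $d(i,S+y)$, $\hat z_S-z_T$ and $\hat z_S$ have nonzero constant terms. So do the diagonal entries of $I-\bar R$, which is inverted when $f=1$. The discriminants $\lambda^2(\hat z_s-z_s)^2$ are also nonzero at $\varepsilon=0$, so each series square root needs only one numerical square root.

We compute $B$ and $u$ at level $\ell$ modulo $\varepsilon^{(m-1)\ell+1}$. This is consistent. Equations (\ref{By:eq}) and (\ref{uy:eq}) give $B^y$ and $u^y$ at level $\ell$ to the precision of level $\ell+1$, at which they are stored, and $\cA^\varepsilon$ then loses at most $m-1$ orders. The constant terms are the exact values needed in (\ref{v:eq}) and (\ref{pi:eq}). Each series has $O(c)$ terms, so each operation on series costs $O(c^2)$. This gives the bound $O(c^{3m+5})$.
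\end{proof}

\begin{remark}
If the $\hat z_s$ are distinct, (\ref{tail:eq}) says that $\pi_{h,j}$, $j>c$, is a linear combination of the terms $\hat z_s^{-j}$ with $|s|\ge c-h$. For $m=1$ these roots are the numbers $\hat z_0,\dots,\hat z_h$ of~\cite{PhungDuc17}, and we recover the form of the solution found there. Theorem~\ref{rational:thm} does not require the roots to be distinct.
\end{remark}

\section{Deterministic Setup Times}\label{det:sec}
Let every setup time equal $D>0$. Theorem~\ref{main:thm} applies, but the inversions can also be avoided.

Let $P_h(t)$ be the transition matrix on $\bbZ_+$ of the walk that moves up at rate $\lambda$, moves down at rate $h\mu$, and is killed on reaching $-1$. For $h\ge1$, the reflection principle gives the classical formula
\[
P_h(t)_{a,b}=e^{-(\lambda+h\mu)t}\Bigl(\frac{\lambda}{h\mu}\Bigr)^{(b-a)/2}\Bigl[I_{b-a}\bigl(2t\sqrt{h\lambda\mu}\bigr)-I_{a+b+2}\bigl(2t\sqrt{h\lambda\mu}\bigr)\Bigr],
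\]
where $I_n$ is the modified Bessel function. Also, $P_0(t)_{a,b}=e^{-\lambda t}(\lambda t)^{b-a}/(b-a)!$ for $b\ge a$, and it is zero otherwise.

Fix $0\le i\le h<c$ and $j>h$. Put $k=\min(j,c)-i$ and $n=\max(j-c,0)$. For $\delta\in(0,D)^k$, let $t_1=0$, $t_{l+1}=t_l+\delta_l$ and
\[
\gamma(s)=i+\#\{l\le k:t_l+D\le s\}.
\]
Suppose that on $[t_l,t_{l+1}]$ the step function $\gamma$ takes the successive values $h_1,\dots,h_p$ for durations $e_1,\dots,e_p$. Let $W_l=P_{h_1}(e_1)\cdots P_{h_p}(e_p)$, and define
\begin{equation}\label{J:eq}
J_i(h,j)=\lambda^k\int_{(0,D)^k}\ind\{\gamma(t_{k+1})=h\}\,(W_k)_{0,n}\prod_{l=1}^{k-1}(W_l)_{0,0}\,d\delta.
\end{equation}

\begin{thm}\label{det:thm}
Under the assumptions of Theorem~\ref{main:thm}, let the setup time be the constant $D$. Then
\begin{equation}\label{det:eq}
\pi_{h,j}=\sum_{i=0}^h\pi_{i,i}\,J_i(h,j),\qquad 0\le h<c,\quad j>h.
\end{equation}
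For $j=1,2,\dots$ in turn, (\ref{cross:eq}) then gives the remaining probability $\pi_{\min(j,c),j}$ as a multiple of $\pi_{0,0}$, and (\ref{norm:eq}) gives $\pi_{0,0}$.
\end{thm}
\begin{proof}
By (\ref{pi:eq}), it is enough to show that $J_i(h,j)/\lambda$ is the mean time spent in $(h,j)$ by an excursion from $(i,\emptyset)$. Excursions with $i>h$ never visit $(h,j)$.

Setups now finish in the order in which they started. As in~\cite{Williams25}, we may number the servers so that server $l$ is busy or in setup exactly when $N\ge l$. It is busy at time $s$ exactly when $N\ge l$ throughout $[s-D,s]$. Setting $N=i$ at negative times, we get
\begin{equation}\label{window:eq}
C(s)=\min\Bigl(c,\ \min_{s-D\le s'\le s}N(s')\Bigr).
\end{equation}

Fix $t>0$ and consider a path with $N>i$ on $[0,t]$ and $N(t)=j$. For $1\le l\le k$, let $t_l$ be the time of its last jump from $i+l-1$ to $i+l$ before $t$. Then $t_1=0$, and $N\ge i+l$ on $[t_l,t]$. Put $t_{k+1}=t$ and $\delta_l=t_{l+1}-t_l$. We claim that, apart from the negligible case where some $\delta_l$ equals $D$,
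\[
\sigma>t\ \text{ and }\ C(t)<c\quad\Longleftrightarrow\quad\delta_1,\dots,\delta_k<D,
\]
and that $C=\gamma$ on $[0,t]$ when these conditions hold.

If $\delta_l>D$ for some $l<k$, then (\ref{window:eq}) gives $C=N=i+l$ just before $t_{l+1}$, so $\sigma<t$. If $\delta_k>D$, then $C(t)=\min(j,c)$, so $\sigma\le t$ or $C(t)=c$. Conversely, suppose all $\delta_l<D$. Let $s\in[t_l,t_{l+1})$, or let $s=t$ and $l=k$. The window $[s-D,s]$ contains times just before $t_l$, so $C(s)\le i+l-1<\min(N(s),c)$. For $l'\le l$, we have $N\ge i+l'$ on the whole window exactly when $s-D\ge t_{l'}$. Hence $C(s)=\gamma(s)$, and the claim is proved.

The density of a path of $N$ on $(0,t]$, with respect to Lebesgue measure on its jump times, is
\[
\exp\Bigl(-\int_0^t(\lambda+\mu C(s))\,ds\Bigr)\prod_{\text{upward jumps}}\lambda\prod_{\text{downward jumps at }s}\mu C(s-).
\]
Fix $t_2,\dots,t_k$ with all $\delta_l<D$. By the claim, $C$ may be replaced by the fixed function $\gamma$. The density then factorizes over the $k$ segments, with a factor $\lambda$ for each of the jumps at $t_2,\dots,t_k$. On segment $l$, the path $N-i-l$ is an arbitrary nonnegative path that starts at $0$ and ends at $0$ if $l<k$, or at $n$ if $l=k$. The total weight of these paths is $(W_l)_{0,0}$ or $(W_k)_{0,n}$, respectively. Imposing $\gamma(t)=h$ and integrating over $t_2,\dots,t_k$ and $t$ gives $J_i(h,j)/\lambda$. This proves (\ref{det:eq}).

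Finally, in equation $j$ of (\ref{cross:eq}), every term other than $\pi_{\min(j,c),j}$ is a known multiple of $\pi_{0,0}$, by (\ref{det:eq}) and the earlier equations.
\end{proof}

\section{Comparison with Existing Approaches}\label{comparison:sec}
\begin{remark}
For phase-type setups of order $m$, the model is a quasi-birth-and-death process, to which the methods of~\cite{Neuts81} apply in principle. Its phase lists the phases of the setups in order of starting, because that order decides which one is cancelled. Each level $j\ge c$ thus has $1+m+\dots+m^c$ phases. For fixed $m\ge2$, a method that stores even one level of this chain needs space exponential in $c$. Theorem~\ref{rational:thm} is polynomial because the order of the old setups is irrelevant during an excursion. For $m=1$ there is no order to remember, and the $O(c^2)$ procedure of~\cite{PhungDuc17} remains the faster one.
\end{remark}

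\begin{remark}
Theorem~\ref{det:thm} gives the whole joint distribution for the model of~\cite{Williams22,Williams25}, for every $D>0$ and $\lambda<c\mu$. Its integrals have dimension up to $c$, so the bounds of~\cite{Williams25} are easier to use for large systems. We claim no complexity bound for (\ref{J:eq}), or for Theorem~\ref{main:thm} with a general $H$. The counts in Theorem~\ref{rational:thm} refer to exact arithmetic.
\end{remark}

\begin{remark}
The cancellation rule is essential to Lemma~\ref{rec:lem}. One could instead cancel the setup with the largest remaining time, as in~\cite{LeAnh26}. The two rules agree for deterministic setups. For random setups, that rule is not covered here.
\end{remark}

\section{A Variant Model}\label{variant:sec}
Let the arrivals form an irreducible Markovian arrival process with rate $\lambda$. Let the service time have an irreducible phase-type representation with mean $1/\mu$, where $\lambda<c\mu$. The setup times and the cancellation rule are unchanged.

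With $i$ busy servers, the \emph{phase} consists of the arrival phase and the number of servers in each service phase. Suppressing the index $i$, we use the following matrices.
\begin{itemize}
\item $Q_1$ contains the rates of arrivals.
\item $Q_{-1}$ contains the rates of service completions followed by a new service, and $Q_{\rm off}$ those of service completions followed by switching off.
\item $Q_0$ contains the other phase changes, with the diagonal chosen so that $Q_1+Q_0+Q_{-1}$ is a generator.
\item $Q_{\rm on}$ is the stochastic matrix that adds a busy server in an initial service phase.
\end{itemize}
Now $B$ and $B^y$ are matrices, indexed by the phases just after time $0$ and at $\sigma$, while $u$ and $u^y$ are column vectors. We read $f(i,j)$ as a constant column vector. Replace (\ref{d:eq}) and (\ref{w:eq}) by
\begin{align*}
d(i,S)&=\theta(S)I-Q_0-Q_1B(i,S;i,S),\\
w(i,S;h,T)&=Q_1B(i,S;h,T)+\sum_{x\in S}\theta_xQ_{\rm on}\ind\{(h,T)=(i+1,S-x)\}.
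\end{align*}

At level $c$ we abbreviate these to $d_S$ and $w(S,T)$. In place of Lemma~\ref{top:lem}, let $g(S,S)$ be the minimal nonnegative solution $Z$ of
\begin{equation}\label{quad:eq}
Q_{-1}+(Q_0-\theta(S)I)Z+Q_1Z^2=O,
\end{equation}
and use the linear equations
\begin{align}
d_Sg(S,T)-Q_1g(S,T)g(T,T)={}&\sum_{x\in S\setminus T}\theta_xQ_{\rm on}\,g(S-x,T)\nonumber\\
&+Q_1\sum_{T\subsetneq U\subsetneq S}g(S,U)g(U,T),\quad T\subsetneq S,\label{stein:eq}\\
d_SY(S,T)={}&\ind\{T=S\}I+\sum_{T\subset U\subsetneq S}w(S,U)Y(U,T).\label{Y:eq}
\end{align}
The vectors $u$ at level $c$ are given by (\ref{utop:eq}) with $R^n/\lambda$ replaced by $(YQ_1)^{n-1}Y$. Here $Y$ is the block triangular matrix with blocks $Y(S,T)$, $T\subset S$, and $Q_1$ acts block diagonally.

\begin{thm}\label{variant:thm}
In this model, (\ref{quad:eq})--(\ref{Y:eq}) determine level $c$. Lemma~\ref{rec:lem}, with $i\mu$ replaced by $Q_{-1}$ and $\lambda$ by $Q_1$, determines the lower levels. Let $(v_0,\dots,v_c)$ be the stationary vector of the finite generator whose $(i,h)$ block is
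\[
Q_0\ind\{h=i\}+Q_{\rm off}\ind\{h=i-1\}+Q_1B(i,\emptyset;h,\emptyset).
\]
For every bounded $f$, the sum $\sum\pi_{i,j}f(i,j)$ equals $\sum_iv_i\bigl(f(i,i)+Q_1u(i,\emptyset)\bigr)$ divided by the same expression for $f=1$.

Suppose in addition that $H$ has a rational transform, given as in Section~\ref{rational:sec}, and that its degree $m$ and the numbers of arrival and service phases are fixed. Then each $\pi_{h,j}$ with $j\le c$, and each value $\Pi_h(z)$ with $|z|\le1$, is obtained by solving at most $\binom{c+m}{m}$ equations (\ref{quad:eq}) and performing a number of further arithmetic operations that is polynomial in $c$. The matrices in (\ref{quad:eq}) have size polynomial in $c$.
\end{thm}
\begin{proof}
Generate all arrival and service transitions by uniformization from one Poisson process, and attach a mark with law $H$ to each of its points. In Lemma~\ref{bound:lem}, define $t_n$ and $M$ from these points. When all servers are busy, $N$ is the level of a quasi-birth-and-death process with an irreducible phase process and drift $\lambda-c\mu<0$. The time to go down one level therefore has a finite mean from every phase~\cite{Neuts81}. There are finitely many phases, so one integrable variable dominates all these times. Using it in place of the M/M/1 busy period proves Lemma~\ref{bound:lem}, with a different constant. The same construction gives the continuity argument for (\ref{avg:eq}).

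The first-event decompositions in Lemmas~\ref{top:lem} and~\ref{rec:lem} hold with the phase recorded. They give the matrix forms of (\ref{By:eq}), (\ref{uy:eq}) and (\ref{first:eq}), the last of which is (\ref{quad:eq}) together with (\ref{stein:eq}). The first passage matrix is the minimal nonnegative solution of (\ref{quad:eq})~\cite{Neuts81}. The mean time $Y$ spent at $N=c+1$ satisfies (\ref{Y:eq}) by the same decomposition. Shifting by one level, as before, gives $Y_n=(YQ_1)^{n-1}Y$.

We must check that the linear equations have unique solutions, also for complex rates. Let $S\ne\emptyset$ and let the rates have positive real parts. As in Lemma~\ref{hol:lem}, the functions are holomorphic, and the moduli of the entries of $B(i,S;i,S)$ form a substochastic matrix. So $d(i,S)$ is strictly diagonally dominant, hence invertible. The matrices $Y_n(S,S)=(d_S^{-1}Q_1)^{n-1}d_S^{-1}$ are occupation times discounted at rate $\theta(S)$. The moduli of their entries in any row, summed over $n$, total at most $1/\operatorname{Re}\theta(S)$. Thus $d_S^{-1}Q_1$ has spectral radius below one. Consequently,
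\begin{equation}\label{map:eq}
X\longmapsto d_SX-Q_1XZ
\end{equation}
is invertible whenever $Z$ has spectral radius at most one. Taking $Z=g(T,T)$ settles (\ref{stein:eq}). For $S=\emptyset$, the identity $d_\emptyset Y(\emptyset,\emptyset)=I$ and $\bbE[\sigma]<\infty$ show likewise that $d_\emptyset$ is invertible and that $d_\emptyset^{-1}Q_1$ has spectral radius below one. In particular, $I-zYQ_1$ is invertible for $|z|\le1$.

Deleting the periods with a nonempty buffer leaves the stated finite generator. From any of its states, the system can empty with no change of arrival phase. Since the arrival process is irreducible, the generator has a single closed class. The renewal reward argument of Theorem~\ref{main:thm} now gives the stationary formula.

For rational $H$, the reduction to count vectors and the power series computation of Theorem~\ref{rational:thm} apply to the blocks, whose size is polynomial in $c$. For $S\ne\emptyset$ and complex rates, $g(S,S)$ is the only solution of (\ref{quad:eq}) with spectral radius at most one. Indeed, if $Z$ is such a solution, then $Z-g(S,S)$ lies in the kernel of (\ref{map:eq}). Each higher coefficient of $g(S,S)$ in $\varepsilon$ is found from the lower ones by inverting (\ref{map:eq}) at $\varepsilon=0$ with $Z=g(S,S)$. So only the constant terms require a quadratic equation, one for each count vector.
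\end{proof}

\section{Performance Measures and Examples}\label{example:sec}
\subsection{Performance measures}
We return to Poisson arrivals and exponential services. The mean number of jobs, the mean number of servers in setup, and the rate of completed setups are, respectively,
\[
\frac\lambda\mu+\sum_{h=0}^c\Pi_h'(1-),\qquad \sum_{h=0}^{c-1}\Bigl[(c-h)\Pi_h(1)-\sum_{j=h}^{c-1}(c-j)\pi_{h,j}\Bigr],\qquad \sum_{i=1}^ci\mu\pi_{i,i}.
\]
Together with the mean number $\lambda/\mu$ of busy servers, the last two give the power consumption costs considered in~\cite{PhungDuc17}. When $H$ has a rational transform, each $\Pi_h$ is a rational function with all poles outside the closed unit disc. All factorial moments are then finite and follow from (\ref{tail:eq}).

\subsection{Examples}
For $c=1$ and $f=1$, the recursion gives $v_1=\lambda/\mu$, $u(1,\emptyset)=1/(\mu-\lambda)$ and $u^y(0,\emptyset)=\mu/(\theta_y(\mu-\lambda))$. Since $\cA[1/\theta]=\beta$, we obtain the known value $\pi_{0,0}=(1-\lambda/\mu)/(1+\lambda\beta)$; see~\cite{Welch64}.

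For $c=2$, take two labels $x,y$ and put $q=\lambda+\theta_x+\theta_y$. Write $z_x,\hat z_x$ for $z_{\{x\}},\hat z_{\{x\}}$, and similarly for $y$. Lemma~\ref{top:lem} gives $g(\{x,y\},\{y\})=\theta_xz_y/(q-\lambda z_y)$. Put
\[
\Phi(z)=\frac{\lambda qz}{(\lambda+\theta_x)(q-\lambda z)}.
\]
Two levels of Lemma~\ref{rec:lem} yield, for every $H$ with finite mean,
\begin{align*}
\frac{\Pi_0(z)}{\pi_{0,0}}={}&1+\cA_x\cA_y\Phi(z),\\
\frac{\Pi_1(z)}{\pi_{0,0}}={}&\frac\lambda\mu\,\cA_x\frac{\hat z_x}{\hat z_x-z}\\
&+\cA_x\cA_y\left[\Phi(z)\left(\frac{\theta_x}{(\hat z_y-z)(q-\lambda z_y)}+\frac{\theta_y}{(\hat z_x-z)(q-\lambda z_x)}\right)\right].
\end{align*}
Equations (\ref{cross:eq}) and (\ref{norm:eq}) complete the solution:
\[
(2\mu-\lambda z)z\,\Pi_2(z)=\lambda\Pi_0(z)+(\lambda z-\mu)\Pi_1(z),\qquad 2\Pi_0(1)+\Pi_1(1)=2-\frac\lambda\mu.
\]
If $H$ is hyperexponential, each operator $\cA$ here is the average over its rates with the mixing probabilities as weights.

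\section{Conclusion and future works}\label{conclusion:sec}
We have solved the M/M/$c$/Setup queue for every setup distribution with finite mean, when the most recent setup is cancelled first. For rational transforms of fixed degree, the solution is a finite procedure whose cost is polynomial in $c$. For deterministic setups, it is given by explicit integrals of dimension at most $c$. The recursion also covers Markovian arrivals and phase-type services.

It remains open whether the cost can be made polynomial in $c$ and $m$ together, and whether the integrals (\ref{J:eq}) can be evaluated efficiently for large $c$. It would also be useful to have exact solutions with general setup times for other cancellation rules, and for servers that stay idle for a while before they are switched off.

\end{document}
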